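# The Price of an Unknown Transform: Deterministic Lower Bounds for t-Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

The t-Muon optimizer performs steepest descent on $m\times n\times K$ tensors in a norm determined by an orthogonal transform. Suppose that a possibly nonconvex objective is $\beta$-smooth in this norm and has initial gap $\Delta$. If the transform is known, $O(T_0)$ exact gradients give a point of dual gradient norm at most $\epsilon$, where $T_0=\beta\Delta/\epsilon^2$. We study the worst-case cost when the transform is unknown, for $K\ge4$ and $T_0\ge32$.

Deterministic methods that see only gradients need $\Theta(KT_0)$ queries. Thus no deterministic gradient-dependent choice of transform improves on orthogonalizing an unfolding by more than a constant factor. With loss values, the deterministic complexity is $\Theta(\sqrt K\,T_0)$, provided that $n\ge K$, $m\ge K^{3/2}T_0$, and $K^2\ln^2K\le T_0\le e^K$. Determinism is essential to both bounds: a randomized, computationally inefficient method uses $O(T_0+K^4\min(m,n)\ln K)$ gradients.

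## 1 Introduction

Tensor extensions of Muon update several weight matrices together. In t-Muon (Li et al., 2026), $K$ gradient matrices are mixed by a transform $M$, orthogonalized separately, and mixed back. Each transform defines a norm, and the convergence guarantee depends on the smoothness of the objective in that norm. Two transforms can give smoothness constants that differ by a factor of $K$.

Li et al. compare four fixed transforms. They leave the selection of the transform open and list gradient-dependent transforms among the options they do not evaluate. The closely related optimizer TUON (Tang et al., 2026) uses such a rule: it periodically diagonalizes the Gram matrix of the momentum slices. The natural goal for an adaptive rule is to match the guarantee of the best fixed transform without being told which transform that is.

We show that no deterministic gradient-dependent rule reaches this goal, and we determine the loss up to a constant factor. The lower bounds allow arbitrary memory, step sizes, and search directions.

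**Contributions.** Let $T_0=\beta\Delta/\epsilon^2$, and assume exact oracles, $K\ge4$, and $T_0\ge32$.

- Deterministic gradient-only methods need $\Theta(KT_0)$ queries, for every slice shape. The factor $K$ does not decrease with the length of the run.
- Loss values reduce the factor to $\Theta(\sqrt K)$, for large slices and $K^2\ln^2K\le T_0\le e^K$. For large slices and $T_0\ge\sqrt K$, the factor cannot be constant until $T_0=e^{\Omega(K^2)}$.
- Randomization reduces the factor to a universal constant, at a polynomial additive cost in queries. This separates deterministic from randomized first-order methods on a smooth problem.

## 2 Background

### 2.1 Transform Selection and Lower Bounds

The $\star_M$ tensor algebra is due to Kernfeld et al. (2015). TEON (Zhang et al., 2026) orthogonalizes an unfolding and needs no transform. Tang et al. (2026) show that the unfolding norm and the transformed norms agree within $\sqrt K$. That comparison gives the $O(KT_0)$ upper bound below.

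Other work adapts to geometry within structured classes of preconditioners (Xie et al., 2025), portfolios of mirror maps (Gupta et al., 2026), or finite families of norms (arXiv:2612.12891). For our problem, the best earlier lower bound we know is $\Omega(T_0)$, inherited from the Euclidean case. Carmon et al. (2020) prove it for randomized methods in high dimension. Chewi et al. (2023) prove it for deterministic gradient-only methods in every dimension, and they show that values and randomness each help in dimension one. Determinism is also known to be costly in nonsmooth optimization (Jordan et al., 2023; Kornowski, 2026) and in zeroth-order optimization (Peng et al., 2026).

Our proofs use several existing tools:

- the constant-gradient resisting oracle of Chewi et al. (2023);
- the zero-chains and resisting rotations of Carmon et al. (2020), with gates similar to those of Arjevani et al. (2023);
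- the Hilbert-space extension formula of Azagra et al. (2018), whose role here is like that of smooth interpolation in Drori and Shamir (2020).

The new ingredients of the lower bounds are a way to hide rows of the transform, a shortest-path choice of function values, and a zero-chain with small gradients.

### 2.2 Tensors and Transformed Norms

Let $\mathcal X\in\mathbb R^{m\times n\times K}$ have frontal slices $X_1,\dots,X_K$, and let $M$ be a real orthogonal $K\times K$ matrix. Put $\widehat X_k=\sum_lM_{kl}X_l$. The $\star_M$-spectral norm and its dual are
$$\|\mathcal X\|_M=\max_k\|\widehat X_k\|_{\rm spec},\qquad \|\mathcal X\|_{M,*}=\sum_k\|\widehat X_k\|_{\rm nuc}.$$
The t-Muon direction $\operatorname{Orth}_M(\mathcal G)$ replaces each transformed slice by its polar factor. It has norm at most one, and its inner product with $\mathcal G$ is $\|\mathcal G\|_{M,*}$.

The spectral norm of the unfolding $X_{(1)}=[X_1\cdots X_K]$ is unchanged by a transform. Hence, for all orthogonal $M$ and $M'$,
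$$\|\mathcal X\|_M\le\|X_{(1)}\|_{\rm spec}\le\sqrt K\,\|\mathcal X\|_{M'}.\tag{1}$$
Also $\|\mathcal X\|_M\le\|\mathcal X\|_F\le\rho\|\mathcal X\|_M$, where $\rho^2=K\min(m,n)$. Unmarked vector norms are Euclidean, and $c,C$ denote positive universal constants.

### 2.3 Oracle Complexity

**Assumption 1 (Hidden Transform).** There is an orthogonal matrix $M^\circ$ such that
$$\|\nabla f(\mathcal W)-\nabla f(\mathcal W')\|_{M^\circ,*}\le\beta\|\mathcal W-\mathcal W'\|_{M^\circ}\quad\text{for all }\mathcal W,\mathcal W'.$$
Moreover, $f(0)-\inf f\le\Delta$.

A method knows $m,n,K,\beta,\Delta,\epsilon$, but not $M^\circ$. Its first query is $0$. It succeeds once it queries a point with $\|\nabla f(\mathcal W)\|_{M^\circ,*}\le\epsilon$. This is the best-iterate criterion in Theorem 1 of Li et al. (2026). Without noise or momentum, that theorem gives success within $\lceil2T_0\rceil$ queries when $M^\circ$ is known.

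**Definition 1 (Query Complexities).** Each of the following is the least number of queries that suffices for every pair $(f,M^\circ)$ satisfying Assumption 1.

- $\mathsf Q_{\rm grad}$: the method is deterministic and a query returns $\nabla f(\mathcal W)$.
- $\mathsf Q_{\rm val}$: the method is deterministic and a query returns $f(\mathcal W)$ and $\nabla f(\mathcal W)$.
- $\mathsf Q_{\rm rand}$: the method is randomized, a query returns $\nabla f(\mathcal W)$, and success must have probability at least $1/2$.

Throughout, $K\ge4$ and $T_0\ge32$.

## 3 Optimization under an Unknown Transform

### 3.1 Hiding Rows of the Transform

Consider first $m=n=1$. Along a row of $M^\circ$, the objective may have curvature $\beta$, but a unit gradient has dual norm only $1$. A unit gradient spread evenly over the rows has dual norm $\sqrt K$, but a function of that direction alone may have curvature only $\beta/K$.

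Our gradients have both features. Half of their squared length lies on one hidden row, and the rest is spread out. To avoid the high curvature, a method would have to move almost orthogonally to that row. Matrix slices allow us to use many hidden rows at once.

**Definition 2 (Hidden-Row Geometry).** Fix positive integers $r,p$ with $r\le\min(n,K/4)$ and $rp\le m$. For $j\le r$, let $X_j(\mathcal W)\in\mathbb R^{p\times K}$ have $(i,k)$ entry $\mathcal W_{(j-1)p+i,\,j,\,k}$. Let $w_1,\dots,w_r$ be a uniformly random orthonormal system in $\operatorname{span}(e_{r+1},\dots,e_K)$, and put $y_j=(e_j+w_j)/\sqrt2$. Define
$$a(\mathcal W)=\frac1r\sum_{j=1}^rX_je_j\in\mathbb R^p,\qquad
|\mathcal W|^2=\frac1{2r}\sum_{j=1}^r\Big(\|X_jy_j\|^2+\frac{\|X_j\|_F^2}K\Big).$$

The map $a$ does not depend on the $w_j$, and our oracles answer using only $a(\mathcal W)$. After the last query we choose the $w_j$ and make the $y_j$ rows of $M^\circ$. We then extend the answers to a function that is smooth in the Hilbert seminorm $|\cdot|$.

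### 3.2 Gradient-Only Methods

**Theorem 1 (Deterministic Methods with Gradients).** For all $m,n\ge1$, $K\ge4$, and $T_0\ge32$,
$$\frac{KT_0}{3840}\le\mathsf Q_{\rm grad}\le2KT_0+1.$$

The lower bound covers t-Muon with any momentum and any transform computed deterministically from past gradients, including the Gram-matrix rule of TUON. Orthogonalizing the unfolding attains the upper bound.

In the hard instance, every query returns the same gradient. The function values, which the method never sees, rise between the queries according to a shortest-path distance. Appendices A.2 and B.1 give the proof.

### 3.3 Methods with Loss Values

**Theorem 2 (Deterministic Methods with Values and Gradients).** Let $K\ge4$ and $T_0\ge32$. For all $m,n$,
$$\mathsf Q_{\rm val}\le C\min\Big\{\sqrt K\,T_0+K^{5/2}\ln^2K,\ \ T_0+(3\sqrt K)^{K^2}\Big\}.\tag{2}$$
If $T_0\ge\sqrt K$ and $m\ge K^{3/2}T_0$, then
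$$\mathsf Q_{\rm val}\ge c\,\sqrt K\,T_0\Big(1+\frac{\ln T_0}{\min(n,K)}\Big)^{-1/2}.\tag{3}$$

Suppose that $n\ge K$ and that $m$ is as above. Then the bounds match for $K^2\ln^2K\le T_0\le e^K$. Beyond this range, (3) still gives a penalty of order $K/\sqrt{\ln T_0}$. The penalty therefore becomes constant only when $\ln T_0$ is between $cK^2$ and $CK^2\ln K$, the scale of exhaustive search over transforms.

The standard zero-chain does not suffice for (3). Assumption 1 forces $\|\nabla f\|_{M^\circ,*}^2\le2\beta(f-\inf f)$, whereas a standard chain of length $N$ has squared gradients of order $N$. We construct a two-level chain whose squared gradients are $O(\sqrt N)$.

For the first bound in (2), we average the t-Muon directions of all surviving candidate transforms. Each failed step eliminates at least a $2/\sqrt K$ fraction of them. Appendices A.3 and B.2 give the proof.

### 3.4 The Role of Randomization

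To show that determinism causes these penalties, we replace the averaged direction by a Gaussian with the same first two moments as a random t-Muon direction. The expected loss change then has an exact expression.

**Proposition 1 (Gaussian Taylor Formula).** There are a universal constant $c_0$ and a random triple $(b,s,\omega)$ with a fixed law, $s>0$, and $|\omega|=c_0$, for which the following holds. Let $h$ be a smooth function on a Euclidean space with bounded Hessian. Let $\bar D$ be a vector, let $Y$ be a centered Gaussian independent of the triple, and put $\Sigma=\bar D\bar D^\top+\operatorname{Cov}(Y)$. Then
$$\mathbb E\,h(\bar D+Y)=h(0)+\langle\nabla h(0),\bar D\rangle+\mathbb E\big[\omega\operatorname{tr}\big(\Sigma\,\nabla^2h(b\bar D+\sqrt s\,Y)\big)\big].$$

When $\Sigma$ is the second moment of a random t-Muon direction, the remainder has no cross terms between different transforms. Each transform can therefore be charged for curvature along its own direction.

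The idea of expressing a loss change through a random query, so that online learning applies, comes from Cutkosky et al. (2023). The weight update below is a variant of that of Cesa-Bianchi et al. (2007).

**Algorithm 1 (Gaussian Aggregation of t-Muon Directions).** The inputs are a finite set $\mathcal N$ of transforms and parameters $\epsilon,\eta,\varsigma,\gamma$. Start from $\mathcal W_0=0$ and the uniform distribution $\pi_0$ on $\mathcal N$. In round $t$:

1. Query $\mathcal G=\nabla f(\mathcal W_t)$. Put $\mathcal D_M=\epsilon\operatorname{Orth}_M(\mathcal G)/\max(\epsilon,\|\mathcal G\|_{M,*})$.
2. Let $\bar{\mathcal D}$ be the mean of $\mathcal D_M$ under $\pi_t$. Draw a centered Gaussian $\mathcal Y$ with the covariance of $\mathcal D_M$ under $\pi_t$. Set $\mathcal W_{t+1}=\mathcal W_t-\eta(\bar{\mathcal D}+\mathcal Y)$.
3. Independently draw $(b,s,\omega)$ and two standard Gaussian tensors $\mathcal Z,\mathcal Z'$. With $\mathcal P=\mathcal W_t-\eta(b\bar{\mathcal D}+\sqrt s\,\mathcal Y)$, put
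$$q_M=\frac\omega\varsigma\,\langle\mathcal D_M,\mathcal Z\rangle\,\big\langle\mathcal D_M,\nabla f(\mathcal P+\varsigma\mathcal Z)-\nabla f(\mathcal P+\varsigma\mathcal Z')\big\rangle.$$
4. Put $g_t(M)=\langle\mathcal G,\mathcal D_M\rangle-\eta q_M$, and set $\pi_{t+1}(M)\propto\pi_t(M)\big(1+\gamma g_t(M)+\gamma^2g_t(M)^2\big)$.

**Theorem 3 (Randomized Methods).** For all $m,n\ge1$, $K\ge4$, and $T_0\ge32$, Algorithm 1 with suitable inputs gives
$$\mathsf Q_{\rm rand}\le C\big(T_0+K^4\min(m,n)\ln K\big).$$

Appendix C proves the proposition and the theorem.

Carmon et al. (2020, Theorem 2) show that randomized methods need $\Omega(\beta\Delta/\epsilon^2)$ queries in Euclidean spaces of sufficiently large dimension. Place their function on one column of one slice and take $M^\circ=I$. Together with Theorems 1–3, this gives the following table for $n=K$, $K^5\ln K\le T_0\le e^K$, and sufficiently large $m$.

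| Method | Oracle | Queries |
|---|---|---|
| Deterministic | gradients | $\Theta(KT_0)$ |
| Deterministic | values and gradients | $\Theta(\sqrt K\,T_0)$ |
| Randomized | gradients | $\Theta(T_0)$ |

## 4 Discussion and Conclusion

For deterministic gradient-only methods, knowing the transform is worth a factor of order $K$ in worst-case query complexity. Estimating it from gradients recovers at most a constant part of that factor. Loss values recover a factor of $\sqrt K$ in the range described above, and randomization recovers all of it in sufficiently long runs. Under smoothness alone, a rule that matches the best fixed transform after polynomially many queries, for slices of every height, must therefore be randomized. Whether such a rule can run in polynomial time remains open.

## Limitations

The results concern worst-case nonconvex objectives, real orthogonal hidden transforms, and exact oracles. An exact oracle satisfies the bounded-variance assumption of Li et al. (2026), but actual minibatch noise may supply useful randomness. Bound (3) needs tall slices, and we do not determine $\mathsf Q_{\rm val}$ for all parameters. The methods in Theorems 2 and 3 maintain exponentially many candidate transforms. Constants and additive terms are not optimized, and we make no claim about training at small $K$.

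## A Proof of the Lower Bounds

We use the notation of Definition 2 and write $w=(w_1,\dots,w_r)$. The adjoint $a^\top v$ is the tensor with $X_j=ve_j^\top/r$ for each $j$ and all other entries zero.

### A.1 Auxiliary Lemmas

**Lemma 1 (Hidden Rows).**

(a) For every $w$ there is an orthogonal $M^\circ$ such that $|\mathcal W|\le\|\mathcal W\|_{M^\circ}$ and $\|a^\top v\|_{M^\circ,*}\ge\frac13\sqrt K\|v\|$ for all $\mathcal W$ and $v$.

(b) For every $w$ and $\mathcal W$, we have $\|a(\mathcal W)\|\le\sqrt{2K}\,|\mathcal W|$.

(c) For each fixed $\mathcal W$ there is a nonnegative function $\Gamma(\mathcal W)$ of $w$ such that
$$\|a(\mathcal W)\|^2\le\big(4+16\,\Gamma(\mathcal W)/r\big)|\mathcal W|^2,\qquad\mathbb E\,e^{\Gamma(\mathcal W)}\le2^{r/2}.$$

*Proof.* Let $u$ be uniform on the unit sphere of $\mathbb R^q$, and let $z\in\mathbb R^q$ satisfy $\|z\|\le1$. Write a standard Gaussian as $g=\|g\|u$, with independent factors. Since $\mathbb E\|g\|\le\sqrt q$ and $\mathbb E\|g\|^{2k}\ge q^k$, comparison of moments gives
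$$\mathbb E|\langle u,z\rangle|\ge\sqrt{\frac2{\pi q}}\,\|z\|,\qquad\mathbb E\,e^{q\langle u,z\rangle^2/4}\le\sqrt2.\tag{4}$$

(a) The $y_j$ are orthonormal; take them as the first $r$ rows of $M^\circ$. For any row $y$ of $M^\circ$, the vector $X_jy$ is part of a column of a transformed slice, so $\|X_jy\|\le\|\mathcal W\|_{M^\circ}$. Summing squares over the rows gives $\|X_j\|_F^2\le K\|\mathcal W\|_{M^\circ}^2$. This proves the first inequality.

The columns of each transformed slice of $a^\top v$ have disjoint supports. Therefore
$$\|a^\top v\|_{M^\circ,*}=\frac{\|v\|}r\sum_{j\le r}\sum_k|M^\circ_{kj}|.$$
Choose the remaining $K-r$ rows as a random orthonormal basis of the complement of the $y_j$. For $j\le r$, the projection of $e_j$ on that complement has length $1/\sqrt2$. By (4), the expected inner sum is at least $\sqrt{(K-r)/\pi}>\sqrt K/3$. Some basis attains at least the expected average over $j$.

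(b) We have $\|a(\mathcal W)\|^2\le\frac1r\sum_j\|X_j\|_F^2\le2K|\mathcal W|^2$.

(c) Put $\Gamma_j=K\|X_jw_j\|^2/(8\|X_j\|_F^2)$, with $\Gamma_j=0$ if $X_j=0$, and let $\Gamma=\sum_j\Gamma_j$. Since $e_j=\sqrt2y_j-w_j$,
$$\|X_je_j\|\le\sqrt2\,\|X_jy_j\|+\sqrt{8\Gamma_j}\,\frac{\|X_j\|_F}{\sqrt K}.$$
Cauchy–Schwarz gives $\|a(\mathcal W)\|^2\le r^{-2}(2r+8\Gamma)\cdot2r|\mathcal W|^2$, which is the first claim.

Given $w_1,\dots,w_{j-1}$, the vector $w_j$ is uniform on the sphere of a subspace of dimension at least $K/2$. If $X_j\ne0$, then $\Gamma_j$ is a convex combination of the numbers $K\langle w_j,z\rangle^2/8$, where $z$ runs over the normalized nonzero rows of $X_j$. Convexity and (4) give $\mathbb E[e^{\Gamma_j}\mid w_1,\dots,w_{j-1}]\le\sqrt2$. Iterating over $j$ proves the second claim. ∎

**Lemma 2 (Extension of Oracle Answers).** Fix $w$ and take $M^\circ$ from Lemma 1. Suppose that finitely many tensors $\mathcal W_i$, numbers $\phi_i$, and vectors $v_i\in\mathbb R^p$ satisfy, for all $i,j$,
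$$\begin{aligned}\phi_i-\phi_j-\langle v_j,a(\mathcal W_i-\mathcal W_j)\rangle&\le\tfrac\beta8|\mathcal W_i-\mathcal W_j|^2,\\ \sqrt{2K}\,\|v_i-v_j\|&\le\tfrac\beta8|\mathcal W_i-\mathcal W_j|.\end{aligned}\tag{5}$$
Then there is a function $f$, $\beta$-smooth in $\|\cdot\|_{M^\circ}$, with
$$f(\mathcal W_i)=\phi_i,\qquad\nabla f(\mathcal W_i)=a^\top v_i,\qquad\inf f\ge\min_i\big(\phi_i-K\|v_i\|^2/\beta\big).$$

*Proof.* Work on the coordinates $x=(X_1,\dots,X_r)$, where $|\cdot|$ is a Hilbert norm. Let $x_i$ correspond to $\mathcal W_i$. Put $l_i(x)=\phi_i+\langle v_i,a(x-x_i)\rangle$, and complete the square to write
$$u_i(x):=l_i(x)+\tfrac\beta2|x-x_i|^2+\tfrac\beta2|x|^2=\beta|x-c_i|^2+b_i.$$
Minimizing over probability vectors $\alpha$, define
$$F(x)=\min_\alpha\Big\{\beta\Big|x-\sum_i\alpha_ic_i\Big|^2+\sum_i\alpha_ib_i\Big\}.$$
This is a Moreau envelope of a closed convex function. Hence $F$ is convex and differentiable, and $\beta|x|^2-F$ is convex.

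Clearly $F\le u_i$ for each $i$. Moreover, $F$ dominates every convex function lying below all the $u_i$. To see this, apply convexity to the points $c_i+x-\sum_j\alpha_jc_j$, whose $\alpha$-average is $x$.

Set $f=F-\frac\beta2|x|^2$. Both functions $\frac\beta2|x|^2\pm f$ are convex, so $f$ is $\beta$-smooth in $|\cdot|$. Since $|\cdot|\le\|\cdot\|_{M^\circ}$, it is also $\beta$-smooth in $\|\cdot\|_{M^\circ}$ as a function of $\mathcal W$.

Let $d=|x-x_i|+|x-x_j|$. By (5) and Lemma 1(b),
$$l_i(x)-l_j(x)=\phi_i-l_j(x_i)+\langle v_i-v_j,a(x-x_i)\rangle\le\tfrac\beta4d^2\le\tfrac\beta2\big(|x-x_i|^2+|x-x_j|^2\big).$$
Equivalently, the tangent plane $u_i-\beta|x-x_i|^2$ of $u_i$ at $x_i$ lies below every $u_j$. Thus $F$ lies between $u_i$ and this plane, which gives the stated value and gradient at $x_i$.

Finally, Lemma 1(b) gives $u_i\ge\phi_i-K\|v_i\|^2/\beta+\frac\beta2|x|^2$. The minimum over $i$ of the right-hand sides is convex, so it lies below $F$. ∎

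**Lemma 3 (A Zero-Chain with Small Gradients).** There is a universal constant $C_0$ such that, for every integer $B\ge1$ and $N=B^2$, some $H:\mathbb R^N\to\mathbb R$ has the following properties.

(a) $\nabla H$ is $C_0$-Lipschitz, $\sup H-H(0)\le C_0B^2$, and $\|\nabla H\|^2\le C_0B$ everywhere.

(b) If $x_i=\dots=x_N=0$, then $\partial_jH(x)=0$ for all $j>i$.

(c) If $x_N=0$, then $\|\nabla H(x)\|\ge1$.

*Proof.* Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\varphi(t)=\pi+2\arctan t$, so that $\varphi>0$ and $\varphi'\ge1$ on $[-1,1]$. Split $x$ into consecutive blocks $x^1,\dots,x^B\in\mathbb R^B$, and let $z_k$ be the last coordinate of $x^k$. Define
$$\begin{aligned}
h(u)&=\varphi(u_1)+\sum_{i=2}^B\psi(u_{i-1})\varphi(u_i),\\
\theta_k(x)&=\psi\Big(\frac{z_{k-1}}B-2\Big)\Big[1-\psi\Big(\sum_{l\ge k}\Big(\frac{z_l}B-1\Big)_+^2\Big)\Big],\\
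A(t)&=\int_0^t\psi(s)\,\psi(3B+1-s)\,ds.
\end{aligned}$$
The first factor of $\theta_1$ is taken to be $1$.

The function $h$ is nondecreasing in each coordinate. It satisfies $0<h\le2\pi B$ and $\|\nabla h\|\le C\sqrt B$, and its Hessian is tridiagonal with bounded entries.

The gradient $2\psi'(\|u_+\|^2)u_+$ of $\psi(\|u_+\|^2)$ is bounded and Lipschitz, uniformly in the dimension. Hence $\|\nabla\theta_k\|\le C/B$, and $\nabla\theta_k$ is $C/B^2$-Lipschitz. In particular, $\|h(x^k)\nabla\theta_k\|\le C_1$ for a universal $C_1$. With $x_-=\max(-x,0)$ taken coordinatewise, set
$$H(x)=\sum_{k=1}^B\theta_k(x)h(x^k)+(C_1+1)\sum_{k=1}^BA(z_k)-2\sqrt{1+\|x_-\|^2}.$$

(a) If $\theta_k>0$, then $z_l<2B$ for all $l\ge k$, so $\theta_{k'}=0$ for all $k'>k$. Thus at most one $\theta_k$ is nonzero at any point. Since $\theta_k\ge0$, its gradient vanishes wherever it does.

Each product $\theta_kh(x^k)$ has a $C$-Lipschitz gradient of norm at most $C\sqrt B$. At most two products contribute when two points are compared, so the same bounds hold for their sum. The other two terms of $H$ also have $C$-Lipschitz gradients, of norms at most $C\sqrt B$ and $2$. The bound on the gap follows from $0\le A\le3B+1$.

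(b) For $j>i$ we have $x_{j-1}=x_j=0$. Since $x_j=0$, the $j$th partial derivatives of all $\theta_k$, of all $A(z_k)$, and of the last term vanish. Let $j$ lie in block $k$. If $j$ is not first in that block, then $\partial_jh(x^k)=0$, because $\psi(0)=\psi'(0)=0$. If it is first, then $z_{k-1}=0$, so $\theta_k=0$.

(c) All contributions to $\nabla H$ are coordinatewise nonnegative, except possibly one vector $h(x^k)\nabla\theta_k$. If some $z_l$ lies in $[1,3B]$, then $A'(z_l)=1$, and the corresponding partial derivative is at least $1$.

Otherwise every $\theta_k$ is locally constant, and all contributions are nonnegative. If some coordinate is at most $-1$, the last term of $H$ contributes a vector of norm at least $\sqrt2$.

In the remaining case, take the smallest $k$ such that $z_l<1$ for all $l\ge k$. It exists because $z_B=0$. Then $k=1$ or $z_{k-1}>3B$, so $\theta_k=1$. Let $x^k_i$ be the first coordinate of this block that is less than $1$. Its partial derivative is at least $\varphi'(x^k_i)\ge1$. ∎

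### A.2 Proof of the Lower Bound in Theorem 1

Take $r=p=1$, $\nu=4\epsilon/\sqrt K$, and $T=\lfloor KT_0/3840\rfloor$. We may assume $T\ge1$. Answer the first $T$ queries with the gradient $a^\top\nu$. The resulting points do not depend on $w$. Relabel them so that $a_i=a(\mathcal W_i)$ is nondecreasing in $i$, and let $o$ be the index of the initial query $0$.

*Choice of the hidden row.* Put $\Gamma_{ij}=\Gamma(\mathcal W_i-\mathcal W_j)$ and
$$\xi_i=\sum_{j>i}e^{\Gamma_{ij}-(j-i)}.$$
By Lemma 1(c), $\mathbb E\xi_i\le\sqrt2/(e-1)<1$. Fix $w$ with $\sum_i\xi_i\le T$. For $i<j$ we have $\Gamma_{ij}\le j-i+\xi_i$, and therefore
$$(a_j-a_i)^2\le20\,(j-i+\xi_i)\,|\mathcal W_j-\mathcal W_i|^2.\tag{6}$$

*Choice of the values.* In the complete graph on the queries, give the edge $\{i,j\}$ length $\frac\beta8|\mathcal W_i-\mathcal W_j|^2$. Let $\delta_i$ be the shortest-path distance from $o$ to $i$. Set $\phi_i=\nu a_i+\delta_i$ and $v_i=\nu$. Then $\phi_o=0$, and the triangle inequality gives (5).

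*The gap.* Fix $i\ne o$. View each edge of a shortest path from $o$ to $i$ as an interval $[k,l]\subset[1,T]$. These intervals cover the interval between $o$ and $i$. Pass to a minimal subcover. Its left endpoints are distinct, and no point lies in three of its intervals. Sums over the subcover therefore satisfy
$$\sum(a_l-a_k)\ge|a_i|,\qquad\sum(l-k+\xi_k)\le3T.$$
By (6) and Cauchy–Schwarz, $a_i^2\le60T\cdot8\delta_i/\beta$. Hence
$$\phi_i\ge\nu a_i+\frac{\beta a_i^2}{480T}\ge-\frac{120T\nu^2}\beta.$$
The function from Lemma 2 thus satisfies
$$f(0)-\inf f\le\frac{(120T+K)\nu^2}\beta=\Big(\frac{1920T}K+16\Big)\frac{\epsilon^2}\beta\le\Delta.$$

The method is deterministic, so it makes the same $T$ queries on $f$. By Lemma 1(a), each has dual gradient norm at least $4\epsilon/3$. Thus $\mathsf Q_{\rm grad}\ge T+1$. ∎

### A.3 Proof of the Lower Bound in Theorem 2

Put $r=\min(n,\lfloor K/4\rfloor)$ and
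$$\nu=\frac{4\epsilon}{\sqrt K},\qquad\tau^2=\min\Big\{2K,\ 12+\frac{64\ln T_0}r\Big\},\qquad\ell=\frac\beta{8\tau\sqrt{2K}}.$$
Let $B=\lfloor c_1(T_0\sqrt K/\tau)^{1/2}\rfloor$, where $c_1\le1$ is a small universal constant. If $B=0$, then (3) is trivial, so assume $B\ge1$. Set $N=B^2$ and $p=2N$. The hypotheses give $B\le c_1T_0$ and $rp\le m$.

*The answers.* For a $p\times N$ matrix $U$ with orthonormal columns $u_1,\dots,u_N$, define
$$\phi(a)=-\nu\lambda\,H(U^\top a/\lambda),\qquad\lambda=C_0\nu/\ell.$$
Its gradient is $\ell$-Lipschitz.

At query $t\le N$, put $a_t=a(\mathcal W_t)$. Choose $u_t$ orthogonal to $a_1,\dots,a_t$ and to $u_1,\dots,u_{t-1}$. Return the value $\phi_t=\phi(a_t)$ and the gradient $a^\top v_t$, where $v_t=\nabla\phi(a_t)$.

Coordinates $t,\dots,N$ of $U^\top a_t$ will all be zero. By Lemma 3(b), the answer depends only on columns already chosen, so it is well defined. By Lemma 3(a) and (c),
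$$\nu^2\le\|v_t\|^2\le C_0B\nu^2,\qquad\phi_t\ge\phi(0)-C_0^2B^2\nu^2/\ell.\tag{7}$$

*Choice of the hidden rows.* The queries do not depend on $w$. By Lemma 1(c), some $w$ satisfies
$$\sum_{i<j}e^{\Gamma(\mathcal W_i-\mathcal W_j)}\le N^22^{r/2}.$$
Since $N\le T_0^2$, each $\Gamma(\mathcal W_i-\mathcal W_j)$ is then at most $4\ln T_0+r/2$. Lemma 1(b) and (c) give
$$\|a_i-a_j\|\le\tau\,|\mathcal W_i-\mathcal W_j|\quad\text{for all }i,j.$$
Now $\sqrt{2K}\,\ell\tau=\beta/8$ and $\ell\tau^2/2\le\beta/16$. Hence the smoothness of $\phi$ implies (5).

*The gap.* By (7), the function from Lemma 2 satisfies
$$f(0)-\inf f\le\frac{C_0^2B^2\nu^2}\ell+\frac{C_0BK\nu^2}\beta\le C\Big(\frac{\tau B^2}{\sqrt K}+B\Big)\frac{\epsilon^2}\beta\le C(c_1^2+c_1)\Delta.$$
This is at most $\Delta$ when $c_1$ is small.

The method makes the same $N$ queries on $f$, and each has dual gradient norm at least $4\epsilon/3$. Therefore $\mathsf Q_{\rm val}\ge B^2+1\ge cT_0\sqrt K/\tau$. Since $r\ge\min(n,K)/7$, this proves (3). ∎

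## B Proof of the Deterministic Upper Bounds

### B.1 Proof of the Upper Bound in Theorem 1

Let $\mathcal D$ be the tensor whose unfolding is the polar factor of the unfolded gradient $\mathcal G$. By (1) and duality,
$$\|\mathcal D\|_{M^\circ}\le1,\qquad\langle\mathcal G,\mathcal D\rangle\ge\|\mathcal G\|_{M^\circ,*}/\sqrt K.$$
Take the step $-\epsilon\mathcal D/(\beta\sqrt K)$. Whenever $\|\mathcal G\|_{M^\circ,*}>\epsilon$, it decreases $f$ by more than $\epsilon^2/(2\beta K)$. This can happen at most $2KT_0$ times in succession. ∎

### B.2 Proof of the Upper Bounds in Theorem 2

*Reduction to a finite set.* Let $\mathcal N$ be a $K^{-1/2}$-net of the orthogonal group in spectral norm. The volume bound allows $L:=|\mathcal N|\le(3\sqrt K)^{K^2}$.

If $\|M-M'\|_{\rm spec}\le K^{-1/2}$, every row and column of $M'M^\top$ has $\ell_1$ norm at most $2$. The two tensor norms then agree within a factor of $2$. After replacing $(\beta,\epsilon)$ by $(4\beta,\epsilon/2)$, we may therefore assume that $M^\circ\in\mathcal N$. This multiplies $T_0$ by $16$.

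*The first bound.* Put $\eta=\epsilon/(8\beta\sqrt K)$. Start from $\mathcal W=0$ and $\mathcal S=\mathcal N$, and repeat the following steps.

1. Let $\mathcal G=\nabla f(\mathcal W)$. Delete from $\mathcal S$ every $M$ with $\|\mathcal G\|_{M,*}\le\epsilon$. Stop if $\mathcal S$ is empty.
2. Let $\bar{\mathcal D}$ be the average of $\operatorname{Orth}_M(\mathcal G)$ over $\mathcal S$. If $f(\mathcal W-\eta\bar{\mathcal D})\le f(\mathcal W)-\eta\epsilon/2$, move to that point and return to step 1.
3. Otherwise find $s\in[0,\eta]$ with $\langle\nabla f(\mathcal W-s\bar{\mathcal D}),\bar{\mathcal D}\rangle\le5\epsilon/8$. Put $\mathcal E=\mathcal G-\nabla f(\mathcal W-s\bar{\mathcal D})$, and delete every $M$ with $\|\mathcal E\|_{M,*}>\epsilon/8$.

Step 3 takes $O(\ln K)$ queries. Indeed, $s\mapsto f(\mathcal W-s\bar{\mathcal D})$ has mean slope greater than $-\epsilon/2$ on $[0,\eta]$. Bisect, keeping a half with this property, until the length is at most $\eta/\sqrt K$. By (1), $\|\bar{\mathcal D}\|_{M^\circ}\le\sqrt K$, so the slope is $\beta K$-Lipschitz. It varies by at most $\epsilon/8$ on the final interval, and either endpoint serves as $s$.

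Smoothness gives $\|\mathcal E\|_{M^\circ,*}\le\beta\eta\sqrt K=\epsilon/8$. Thus step 3 never deletes $M^\circ$, and (1) gives $\|\mathcal E\|_{M,*}\le\sqrt K\epsilon/8$ for all $M$. On the other hand, $\langle\mathcal G,\bar{\mathcal D}\rangle>\epsilon$, so
$$\frac1{|\mathcal S|}\sum_{M\in\mathcal S}\|\mathcal E\|_{M,*}\ge\langle\mathcal E,\bar{\mathcal D}\rangle\ge\frac{3\epsilon}8.$$
It follows that step 3 deletes at least a $2/\sqrt K$ fraction of $\mathcal S$.

Step 3 therefore runs $O(\sqrt K\ln L)=O(K^{5/2}\ln K)$ times. Step 2 moves at most $2\Delta/(\eta\epsilon)=O(\sqrt K\,T_0)$ times. So the procedure stops within the claimed number of queries. By then $M^\circ$ has been deleted in step 1, at a point that meets the criterion.

*The second bound.* Try the elements of $\mathcal N$ in turn. For the current $M$, test the step $-(\epsilon/\beta)\operatorname{Orth}_M(\mathcal G)$. Accept it if $f$ decreases by at least $\epsilon^2/(2\beta)$, and otherwise pass to the next $M$. There are $O(T_0)$ acceptances and $L$ rejections. When $M^\circ$ is rejected, smoothness shows that the current point meets the criterion. ∎

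## C Proof of the Randomized Guarantee

### C.1 Proof of Proposition 1

Let $p_s$ be the $N(0,s)$ density on $\mathbb R$, and define
$$k_s(b)=p_{s-1}(b-1)\,\mathbf 1_{s>1}-(1+b/s)\,p_s(b).$$
For $s\le1$ we have $\int|k_s|\le1+s^{-1/2}$. For $s>1$, the kernel $k_s$ integrates affine functions to zero, and a Gaussian integral gives
$$\chi_s^2:=\int\frac{k_s^2}{p_s}\,db=\frac{s\,e^{1/(s+1)}}{\sqrt{s^2-1}}-1-\frac1s.$$
Thus $\chi_s=O((s-1)^{-1/4})$ as $s\downarrow1$. Expanding in $1/s$ gives $\chi_s=O(s^{-3/2})$ as $s\to\infty$. By Cauchy–Schwarz,
$$\int|k_s|\,db\le\chi_s,\qquad\int b^2|k_s|\,db\le\sqrt3\,s\chi_s.$$
Hence $c_0=\frac12\iint|k_s(b)|\,db\,ds$ is finite. Give $(b,s)$ the density $|k_s(b)|/(2c_0)$, and put $\omega=-c_0\operatorname{sign}k_s(b)$.

Define
$$u(b,s)=\mathbb E_Y\,h(b\bar D+\sqrt sY),\qquad Q(b,s)=\mathbb E_Y\operatorname{tr}\big(\Sigma\,\nabla^2h(b\bar D+\sqrt sY)\big).$$
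Both $Q$ and $\partial_b^2u$ are bounded. For $0\le t<R$, the heat equation with covariance $\Sigma$ gives
$$u(x,t)=\int p_{R-t}(b-x)\,u(b,R)\,db-\frac12\int_t^R\!\!\int p_{s-t}(b-x)\,Q(b,s)\,db\,ds.$$
We may differentiate in $x$, because $\int|p_s'|\le s^{-1/2}$ is integrable near $0$. Evaluating at $(1,1)$ and $(0,0)$, for $R>1$, yields
$$u(1,1)-u(0,0)-\partial_xu(0,0)=\int k_R(b)\,u(b,R)\,db-\frac12\int_0^R\!\!\int k_s(b)\,Q(b,s)\,db\,ds.$$
Subtracting the affine Taylor polynomial of $u(\cdot,R)$ at $0$ shows that the first integral is $O(R\chi_R)=O(R^{-1/2})$. Letting $R\to\infty$ proves the formula. ∎

### C.2 Proof of Theorem 3

Use the reduction in Appendix B.2, so that $M^\circ\in\mathcal N$. Put
$$d=mnK,\qquad\eta=\frac\epsilon{6(c_0+2)\beta},\qquad\varsigma=\frac\eta{\sqrt{Kd}}.$$
The function $\tilde f=\mathbb Ef(\cdot+\varsigma\mathcal Z)$ is infinitely differentiable and $\beta$-smooth in $\|\cdot\|_{M^\circ}$. Since $\mathbb E\|\mathcal Z\|_{M^\circ}^2\le d$ and $\|\bar{\mathcal D}\|_{M^\circ}\le\sqrt K$,
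$$\tilde f(0)-\inf\tilde f\le\Delta+\beta\eta^2,\qquad|\langle\nabla\tilde f(\mathcal W_t)-\nabla f(\mathcal W_t),\bar{\mathcal D}\rangle|\le\beta\eta.\tag{8}$$
Write $\mathbb E_t$ for expectation given the history before round $t$.

*The curvature estimates.* Gaussian integration by parts gives
$$\mathbb E_t[q_M\mid\mathcal P,\omega]=\omega\,\nabla^2\tilde f(\mathcal P)[\mathcal D_M,\mathcal D_M].\tag{9}$$
The map $\mathcal Z\mapsto\langle\mathcal D_M,\nabla f(\mathcal P+\varsigma\mathcal Z)\rangle/\varsigma$ is $\beta\sqrt K$-Lipschitz in Frobenius norm. By Gaussian concentration, the difference of two independent copies has fourth moment at most $C\beta^4K^2$. Since $\|\mathcal D_M\|_F\le\rho$, Cauchy–Schwarz gives $\mathbb E_tq_M^2\le C\rho^2K\beta^2$.

Also $\langle\mathcal G,\mathcal D_M\rangle=\min(\|\mathcal G\|_{M,*},\epsilon)$. Hence
$$\mathbb E_t\,g_t(M)^2\le V:=C\rho^2K\epsilon^2\quad\text{for all }M.$$

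*One round.* Apply Proposition 1 to $h(\mathcal U)=\tilde f(\mathcal W_t-\eta\,\mathcal U)$. Here $\Sigma=\sum_M\pi_t(M)\,\mathcal D_M\otimes\mathcal D_M$. With (8) and (9), we obtain
$$\mathbb E_t\sum_M\pi_t(M)g_t(M)\le\frac{\tilde f(\mathcal W_t)-\mathbb E_t\tilde f(\mathcal W_{t+1})}\eta+\beta\eta.\tag{10}$$
For the hidden transform we have $\|\mathcal D_{M^\circ}\|_{M^\circ}\le1$, so (9) gives
$$\mathbb E_t\,g_t(M^\circ)\ge\min\big(\|\nabla f(\mathcal W_t)\|_{M^\circ,*},\epsilon\big)-c_0\beta\eta.\tag{11}$$

*Regret.* For all real $x$, we have $\ln(1+x+x^2)\ge x-x^2$. Indeed, the difference vanishes at $0$, and its derivative $x(3+x+2x^2)/(1+x+x^2)$ has the sign of $x$.

Apply this inequality to the weight of $M^\circ$, and apply $\ln(1+x)\le x$ to the normalizing factor. Since $\pi_T(M^\circ)\le L\,\pi_0(M^\circ)$,
$$\sum_{t<T}\mathbb E\Big[g_t(M^\circ)-\sum_M\pi_t(M)g_t(M)\Big]\le\frac{\ln L}\gamma+2\gamma VT.\tag{12}$$

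*Conclusion.* Take $\gamma=\sqrt{\ln L/(2VT)}$. Sum (10) and (11) over $t$, and use (8) and (12). This gives
$$\frac1T\sum_{t<T}\mathbb E\min\big(\|\nabla f(\mathcal W_t)\|_{M^\circ,*},\epsilon\big)\le\frac\Delta{\eta T}+(c_0+2)\beta\eta+\sqrt{\frac{8V\ln L}T}.$$
Each term on the right is at most $\epsilon/6$ once $T\ge C(T_0+\rho^2K\ln L)$. By Markov's inequality, a uniformly chosen iterate then meets the criterion with probability at least $1/2$. Each round uses three gradients, and $\rho^2K\ln L\le CK^4\min(m,n)\ln K$. ∎
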